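\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}_n}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inference on Data Fairness in Kernel Models\\ Too Large to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data fairness concerns disparities in the population regression $D(x)=\Prob(Y=1\mid X=x)$. We ask what $n$ observations reveal about these disparities when neither $D$ nor the group propensity can be estimated consistently. We assume that $2D-1$ has norm at most $R$ in the Hilbert space of a kernel bounded by one, and that the strata being compared are not rare. In the worst case, $D$ can be learned only if $R^2=o(n)$. For probabilistic demographic parity and equal opportunity, we give a polynomial-time estimator with error $O(R/\sqrt{n\log n})$ when $R^2\ge n$. The guarantee holds for every kernel, feature distribution and propensity, and the rate is optimal already for a categorical feature. Thresholded metrics do not share this logarithmic gain. For the linear kernel, no estimator of thresholded parity or equal opportunity is uniformly consistent once $R^2\ge n(\log\log n)^7$, even if every score is at least $1/4$ away from the threshold. Estimation fails at the same radius for every bounded nonpolynomial transformation of the score, and for conditional mutual information when the norm bound is imposed on the whole joint conditional law. The results are asymptotic and their constants are large.
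\end{abstract}

\section{Introduction}

A disparity in a fitted risk score may come from the training sample or from the population that produced it. Rudoler, Asemota and Hooker \cite{RAH} study the second source, called \emph{data fairness}. They derive estimators for demographic parity and equal opportunity of the population regression $D$, each in a probabilistic and a thresholded form, and for conditional mutual information (CMI). Their intervals require consistent nuisance estimates. Even their doubly robust point estimates require one nuisance to be consistent.

The distinction between sample and population matters most when this requirement fails. If $D$ can be learned, an audit of the fitted model is already consistent for the population disparity. An institution with many features and a small pilot sample is in a harder position. It cannot yet fit an accurate model, and it wants to know whether an accurate model would be unfair before it pays for more data.

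We answer this question for regressions in a Hilbert ball of radius $R$. This setting includes categorical features, high-dimensional linear probability models and kernel machines. Learning $D$ in the worst case takes $n\gg R^2$ observations. Whether an audit needs substantially fewer turns out to depend on the metric.

We prove three things.
\begin{itemize}
\item Probabilistic parity and equal opportunity can be estimated consistently whenever $R^2=o(n\log n)$, for every bounded kernel, provided the strata are not rare. We need no condition on the feature distribution or the group propensity, and the bound allows for misspecification (Theorem~\ref{thm:upper}).
\item For $R^2\ge n$, the minimax error for these metrics is of order $\min\{1,R/\sqrt{n\log n}\}$ under the categorical and linear kernels (Theorem~\ref{thm:rate}).
\item Under the linear kernel, the thresholded metrics and CMI cannot be estimated uniformly consistently once $R^2\ge n(\log\log n)^7$ (Theorem~\ref{thm:threshold} and Corollary~\ref{cor:cmi}). In the worst case, auditing them takes as much data as learning the model, up to a power of $\log\log n$.
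\end{itemize}

Section~\ref{sec:inference} gives the estimator and the results, and Section~\ref{sec:discussion} discusses their scope. The main proofs are in Appendices~\ref{app:upper}--\ref{app:threshold}.

\paragraph{Related Work}
Kernel balancing weights \cite{Kallus,HW} estimate linear functionals of a regression. Their general bias guarantee over a ball of radius $R$ is of order $R/\sqrt n$, which does not vanish when $R^2\ge n$. Higher-order influence functions \cite{Robins} remove further bias terms under smoothness assumptions.

The closest work on inference before learning is that of Kong and Valiant \cite{KV}. They use polynomial approximation to estimate unexplained variance with fewer observations than dimensions. Their result for unknown covariance assumes features that are a linear image of independent coordinates with bounded fourth moments. They also estimate the best classification error in a logistic model with Gaussian features. We bound the norm of the regression and leave the feature distribution unrestricted.

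For discrete distributions, polynomial approximation enlarges the effective sample size from $n$ to $n\log n$ for entropy and related functionals \cite{VV,JVHW,WY}. For the average treatment effect with $J$ covariate categories, Zeng et al.\ \cite{Zeng} prove a lower bound of order $J/(n\log n)$ and bound the bias of standard estimators by order $J/n$. The lower bound in Theorem~\ref{thm:rate} is a variant of the Poisson moment-matching arguments in this literature. Theorems~\ref{thm:upper} and~\ref{thm:threshold} show that the enlargement extends to all bounded kernels for mean disparities, and fails to extend for nonpolynomial functionals.

Chen and Gao \cite{CG} and Chen, Chen and Gao \cite{CCG} study threshold functionals of smooth regressions in fixed dimension. The difficulty there comes from the population near the decision boundary. Our lower bound holds when nobody is near it. We credit individual proof techniques where they are used.

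\section{Inference Without a Consistent Outcome Model}
\label{sec:inference}

\subsection{Setup}

The data are $n$ independent draws of $O=(X,G,Y)\sim P$, with binary group $G$ and binary outcome $Y$. Put $Z=2Y-1$ and $f_P(x)=\E[Z\mid X=x]=2D(x)-1$. For a bounded measurable $\psi:[0,1]\to\R$, the estimand is
\[
\Psi_\psi(P)=\E[\psi(D(X))\mid S_1=1]-\E[\psi(D(X))\mid S_0=1].
\]
Here $S_g=\ind\{G=g\}$ for demographic parity and $S_g=\ind\{Y=1,G=g\}$ for equal opportunity. Every statement about $\Psi_\psi$ covers both choices. The \emph{probabilistic} metrics $\Psi_{\rm prob}$ have $\psi(p)=p$. The \emph{thresholded} metrics $\Psi_{\rm thr}$ have $\psi(p)=\ind\{p\ge1/2\}$.

\paragraph{The model.}
Let $\phi$ be a known measurable map from the feature space to the unit ball of a separable Hilbert space $\cH$, and write $f(x)=\ip{f}{\phi(x)}$ for $f\in\cH$. The \emph{categorical kernel} sends $x\in\mathbb N$ to the $x$th basis vector of $\ell_2$. The \emph{linear kernel} has $\phi(x)=x$ on the unit ball of $\ell_2$, so it contains the categorical case.

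Fix $p_*\in(0,1/5]$. The class $\cP(R)$ consists of all $P$ such that $P[S_0],P[S_1]\ge p_*$ and $f_P=f$ almost surely for some $f$ with $\|f\|\le R$. The propensity $\Prob(G=1\mid X)$ is arbitrary. The subclass $\cP_{\rm gap}(R)$ also requires $|D(X)-1/2|\ge1/4$ almost surely.

\paragraph{The criterion.}
Fix $\alpha\in(0,1/2)$ and define
\[
\Err(\Psi,\cP)=\inf\Big\{\epsilon:\ \text{some estimator satisfies }\sup_{P\in\cP}\Prob\big(|\hat\Psi-\Psi(P)|>\epsilon\big)\le\alpha\Big\}.
\]
This is the smallest half-length of a fixed-length interval with uniform coverage $1-\alpha$. Estimators may be randomized, and $R$ may depend on $n$. Constants, and the meaning of ``large $n$'', depend only on $\alpha$, $p_*$ and $\psi$.

The following benchmark is standard; the argument is a stochastic version of the one in \cite{KKKS}.

\begin{proposition}[learning threshold]
\label{prop:learn}
If $R^2=o(n)$, then for every kernel $D$ can be estimated consistently in $L_2(P)$, uniformly over $\cP(R)$. Hence $\Err(\Psi_\psi,\cP(R))\to0$ for continuous $\psi$, and $\Err(\Psi_{\rm thr},\cP_{\rm gap}(R))\to0$. If $R^2\ge n$, no estimator of $D$ is uniformly consistent under the categorical kernel.
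\end{proposition}

\begin{proof}
Let a bar denote clipping to $[-1,1]$. On $m=\lfloor n/2\rfloor$ observations, start from $f_1=0$ and set $f_{i+1}=f_i-\gamma\{\bar f_i(X_i)-Z_i\}\phi(X_i)$. Let $f$ represent $f_P$. Since $(\bar f_i-f_P)(f_i-f_P)\ge(\bar f_i-f_P)^2$,
\[
\E\|f_{i+1}-f\|^2\le\E\|f_i-f\|^2-2\gamma\,\E\|\bar f_i-f_P\|_{L_2(P)}^2+4\gamma^2 .
\]
With $\gamma=R/(2\sqrt m)$, the average of the $\bar f_i$ has mean squared error at most $2R/\sqrt m$. Plug this estimate in on the remaining observations.

For the last claim, let $X$ be uniform on $n$ categories, give $f_P$ independent fair signs, and let $G$ be a fair coin. Each category is unobserved with probability at least $1/4$.
\end{proof}

\subsection{Probabilistic Parity and Equal Opportunity}
\label{sec:prob}

We construct a surrogate score $\tilde D$ and audit it as a fixed model. The surrogate need not be close to $D$, but its average over a stratum will be.

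Split the data into three folds of size $m=\lfloor n/3\rfloor$. For a large absolute constant $A$, set
\[
\mu=\frac{40\log n}{m},\qquad L=\Big\lfloor\frac{\log n}{8\log A}\Big\rfloor,\qquad \tau_j=A^jn^{1/8}.
\]

\paragraph{Preconditioning.}
Let $\hat\Sigma$ be the average of $\phi(X)\otimes\phi(X)$ on the first fold. Put $M=2(\hat\Sigma+\mu I)$ and $v(x)=M^{-1/2}\phi(x)$; subsample preconditioners of this kind are used in \cite{Falkon}. For $\beta$ in the complexification of $\cH$, write $\beta[x]=\ip{\beta}{v(x)}$. Pairings are extended bilinearly, without conjugation. Norms are Hermitian.

\paragraph{A recursion driven by a measure.}
Given a complex measure $\nu$ on observations, start from $\beta_0=u_1=0$. For $j=1,\dots,L$, compute
\begin{equation}
\label{eq:rec}
\begin{aligned}
\omega_j(x)&=\Big(1+\sum_{l\le j}u_l[x]^2/\tau_l^2\Big)^{-1},\\
\beta_j&=u_j-\frac{j}{j+1}\int\omega_j(x)\,(u_j[x]-z)\,v(x)\,d\nu,\\
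u_{j+1}&=\beta_j+\frac{j-1}{j+2}(\beta_j-\beta_{j-1}).
\end{aligned}
\end{equation}
When $\nu$ is a probability measure, this is Nesterov's accelerated method \cite{Nesterov} for least squares, except that a point is permanently downweighted once its fitted value becomes very large.

\paragraph{Complex weights.}
Draw independent weights $w_i=2e^{\mathrm i\vartheta_i}$, where $\vartheta_i$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then
\begin{equation}
\label{eq:w}
\E w_i=1,\qquad \E w_i^k=0\quad(k\ge2).
\end{equation}
Run \eqref{eq:rec} on the second fold with $\nu=m^{-1}\sum_iw_i\delta_{O_i}$, and call the output $\tilde\beta=\beta_L$. Put $\tilde D(x)=(1+\operatorname{Re}\tilde\beta[x])/2$. The estimator $\hat\Psi$ is the mean of $\tilde D$ over stratum $1$ of the third fold, minus its mean over stratum $0$. If any denominator vanishes, return zero. By the Woodbury identity, the computation takes $O(n^3)$ operations on the kernel matrix.

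\begin{theorem}[oracle inequality]
\label{thm:upper}
For all large $n$, every feature map with $\|\phi\|\le1$, and every $P$ with $P[S_0],P[S_1]\ge p_*$, with probability at least $1-\alpha$,
\[
|\hat\Psi-\Psi_{\rm prob}(P)|\le C\inf_{f\in\cH}\Big\{\|f-f_P\|_{L_2(P)}+\frac{\|f\|}{\sqrt{n\log n}}\Big\}+\frac{C}{\log n}.
\]
In particular, if $R^2\ge n$, the interval $\hat\Psi\pm2CR/\sqrt{n\log n}$ has coverage at least $1-\alpha$ throughout $\cP(R)$.
\end{theorem}

Appendix~\ref{app:upper} gives the proof. Property \eqref{eq:w} cancels, in expectation, every term that uses an observation more than once. Complex noise plays a similar role in measurement-error correction \cite{NS}. Cancellation is not enough for arbitrary feature distributions, because a few points with huge fitted values can dominate the variance. The weights $\omega_j$ control those points. They only decrease along the population recursion, which lets us keep the accelerated rate of convergence.

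\begin{theorem}[minimax rate]
\label{thm:rate}
Under the categorical kernel and under the linear kernel, for all large $n$ and all $R^2\ge n$,
\[
\Err(\Psi_{\rm prob},\cP(R))\asymp\min\Big\{1,\frac{R}{\sqrt{n\log n}}\Big\}.
\]
\end{theorem}

The upper bound follows from Theorem~\ref{thm:upper} and $|\Psi_{\rm prob}|\le1$. The lower bound is proved in Appendix~\ref{app:rate}. Thus, throughout the range $n\le R^2\ll n\log n$, the probabilistic metrics can be estimated although $D$ cannot.

\subsection{Thresholded Decisions}

A gap around the threshold is the most favorable stability condition in \cite{RAH}. On $\cP_{\rm gap}(R)$, the decision is uniformly close to a polynomial in $D$ whose degree depends only on the accuracy required. One might therefore expect Theorem~\ref{thm:upper} to extend. It does not.

\begin{theorem}[no logarithmic gain for decisions]
\label{thm:threshold}
Take the linear kernel and $R^2\ge n(\log\log n)^7$. Then
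\[
\liminf_{n\to\infty}\Err(\Psi_{\rm thr},\cP_{\rm gap}(R))>0 .
\]
Moreover, $\liminf_n\Err(\Psi_\psi,\cP(R))>0$ for every bounded measurable $\psi$ that does not coincide on $(0,1)$ with a polynomial of degree at most five.
\end{theorem}

The model in this theorem is correctly specified, and the bound applies to all estimators regardless of computational cost. The second statement covers any fixed sigmoid or ramp, so smoothing the threshold does not restore the gain.

The proof, in Appendix~\ref{app:threshold}, has three parts. First, we write the score as a telescoping sum of about $\log\log n$ projections on hidden directions. Information from the outcomes decays geometrically along this chain. Second, we place the association between group and score in the last direction, and add a few exceptional individuals who cancel its first $3\log n$ moments. Third, we give these individuals private features that return their scores to $[0,1]$. This costs little norm, and a suitable choice of sampling frequencies keeps repeated observations from revealing the sign of the disparity.

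\subsection{Conditional Mutual Information}

Let $\Psi_{\rm CMI}(P)=I(Y;G\mid X)$. Since CMI depends on the whole conditional law $p(g,y\mid x)$, let $\cP_{\rm joint}(R)$ require each of the four functions $4p(g,y\mid\cdot)-1$ to equal, almost surely, an element of $\cH$ of norm at most $R$.

\begin{corollary}[CMI]
\label{cor:cmi}
If $R^2=o(n)$, then $\Err(\Psi_{\rm CMI},\cP_{\rm joint}(R))\to0$ for every kernel. If $R^2\ge n(\log\log n)^7$, this error stays bounded away from zero under the linear kernel.
\end{corollary}

Compare a single feature with $J$ categories, for which every conditional law lies in $\cP_{\rm joint}(3\sqrt J)$. There CMI is a signed sum of four entropies, so it can be estimated whenever $J=o(n\log n)$ \cite{VV,JVHW,WY}. Corollary~\ref{cor:cmi} shows that this gain does not carry over to general Hilbert balls of the same radius.

\section{Discussion}
\label{sec:discussion}

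Probabilistic and thresholded data fairness have different worst-case data requirements, even when no individual is near the decision boundary. A gap in mean scores can be estimated to any fixed accuracy from order $R^2/\log R$ observations, whatever the feature distribution. For a gap in decision rates, the requirement is $R^2$ up to a power of $\log\log R$. An audit of decisions that aims to use much less data must assume more, such as a categorical feature or a distributional model like the Gaussian one in \cite{KV}.

\paragraph{Limitations and Future Work}
We have not optimized constants or run simulations, and we do not claim an improvement at ordinary sample sizes. The intervals need an upper bound on $R$. Theorem~\ref{thm:upper} has an error floor of order $1/\log n$, so targeted learning remains preferable when its nuisance conditions hold. Our lower bounds concern the stated kernels, and other kernels can be easier. For thresholded metrics, we leave open the range $n\lesssim R^2<n(\log\log n)^7$. We also do not treat polynomial transformations of degrees two through five.

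\appendix

\section{Proof of the Oracle Inequality}
\label{app:upper}

All $O_P$ bounds in this appendix are uniform in $P$ and $\phi$. Fix $f\in\cH$ and put
\[
\Delta=\|f-f_P\|_{L_2(P)}+\|f\|/\sqrt{n\log n}+1/\log n .
\]
It suffices to show that $\hat\Psi-\Psi_{\rm prob}(P)=O_P(\Delta)$. Comparing with $f=0$, we may assume that the first two terms sum to at most one.

\subsection{Reduction to a finite population}

Draw $n^3$ feature values independently from $P$. Let $Q$ choose one of them uniformly and then draw $(G,Y)$ from its conditional law under $P$. Among $n$ draws from $Q$, an index is repeated with probability at most $1/n$. We may therefore assume that the data are independent draws from $Q$. Note that $\E_Q[Z\mid X]=f_P(X)$ and $Q[(f-f_P)^2]=O_P(\Delta^2)$.

The features now span a space of dimension at most $n^3$. Write $\Sigma=Q[\phi\otimes\phi]$. The matrix Bernstein inequality \cite{Tropp} concerns sums of independent centered symmetric matrices in dimension $N$, with norms at most $b$ and total variance at most $s^2$ in operator norm. Such a sum has norm above $x$ with probability at most $2N\exp\{-x^2/(2s^2+2bx/3)\}$.

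Apply it to $(\Sigma+\mu I)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\mu I)^{-1/2}$ and to its analogue on the second fold, with $b=s^2=1/(m\mu)$ and $x=1/2$. With probability $1-O(1/n)$ we get $\Sigma+\mu I\preceq M\preceq3(\Sigma+\mu I)$, and hence
\begin{equation}
\label{eq:v}
\|v(x)\|^2\le1/\mu,\qquad Q[v\otimes v]\preceq I,
\end{equation}
together with
\begin{equation}
\label{eq:fold2}
\frac1m\sum_{\text{second fold}}v(X_i)\otimes v(X_i)\preceq\tfrac32I .
\end{equation}
The vector $\beta^\circ=M^{1/2}f$ satisfies $\beta^\circ[x]=f(x)$ and
\[
\|\beta^\circ\|^2\le3\big(Q[f^2]+\mu\|f\|^2\big)=O_P(L^2\Delta^2).
\]

\subsection{The population recursion}

Let $\bar\beta$ be the output of \eqref{eq:rec} for $\nu=Q$.

\begin{lemma}
\label{lem:real}
We have $Q\big|\bar\beta[X]-f_P(X)\big|=O_P(\Delta)$ and $\|\bar\beta\|=O_P(L)$.
\end{lemma}

\begin{proof}
All iterates are real, so $1=:\omega_0\ge\omega_1\ge\dots\ge\omega_L>0$. Define
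\[
F_j(\beta)=\tfrac12Q\big[\omega_j(X)\{\beta[X]-f_P(X)\}^2\big].
\]
These functions are convex, have $1$-Lipschitz gradients by \eqref{eq:v}, and satisfy $F_j\le F_{j-1}$. The integral in \eqref{eq:rec} equals $\nabla_j=\nabla F_j(u_j)$.

Put $a_j=j/2$ and $b_j=j(j+1)/4$. Let $h_0=0$ and $h_j=\beta_j+\frac{j-1}2(\beta_j-\beta_{j-1})$. The recursion gives
\[
b_ju_j=b_{j-1}\beta_{j-1}+a_jh_{j-1},\qquad
b_j\beta_j=b_{j-1}\beta_{j-1}+a_jh_j,\qquad
h_j=h_{j-1}-a_j\nabla_j .
\]
The step size is $a_j^2/b_j\le1$. Smoothness and then convexity yield
\begin{align*}
b_jF_j(\beta_j)&\le b_jF_j(u_j)-\tfrac12a_j^2\|\nabla_j\|^2\\
&\le b_{j-1}F_j(\beta_{j-1})+a_jF_j(\beta^\circ)+a_j\ip{\nabla_j}{h_{j-1}-\beta^\circ}-\tfrac12a_j^2\|\nabla_j\|^2\\
&\le b_{j-1}F_{j-1}(\beta_{j-1})+a_jF_0(\beta^\circ)+\tfrac12\|h_{j-1}-\beta^\circ\|^2-\tfrac12\|h_j-\beta^\circ\|^2 .
\end{align*}
The last line uses the monotonicity of the weights. Summing gives
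\[
b_jF_j(\beta_j)+\tfrac12\|h_j-\beta^\circ\|^2\le b_jF_0(\beta^\circ)+\tfrac12\|\beta^\circ\|^2 .
\]
Hence $F_L(\bar\beta)=O_P(\Delta^2)$ and $\max_j\|h_j\|=O_P(L)$. The latter bound also holds for $u_j$ and $\beta_j$, which are convex combinations of the $h_l$. Consequently $Q[1-\omega_L]\le\sum_{l\le L}\|u_l\|^2/\tau_l^2=O_P(L^2n^{-1/4})$. Splitting $1=\omega_L+(1-\omega_L)$ and using Cauchy--Schwarz,
\[
Q\big|\bar\beta[X]-f_P(X)\big|\le\sqrt{2F_L(\bar\beta)}+\sqrt{Q[1-\omega_L]}\,(\|\bar\beta\|+1)=O_P(\Delta).\qedhere
\]
\end{proof}

\subsection{The recursion with complex weights}

\begin{lemma}
\label{lem:complex}
Condition on $Q$ and the first fold, and assume \eqref{eq:v}. Let $A$ be a large enough absolute constant and let $n$ be large. For each fixed $a\in\cH$, the following holds outside an event of probability $1/n$. If \eqref{eq:fold2} holds, then $\tilde\beta$ is well defined and
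\[
|\ip{a}{\tilde\beta-\bar\beta}|\le\tau_{L+1}\sqrt\mu\,\|a\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.}
Put $\bu=(u_1/\tau_1,\dots,u_L/\tau_L,\beta_L/\tau_{L+1})$, and let $\bu[x]\in\mathbb C^{L+1}$ be its coordinatewise evaluation. For $j\le L$ define
\[
\Gamma_j(t,z)=\frac{t_j-z/\tau_j}{1+\sum_{l\le j}t_l^2}.
\]
Each $u_j$ is a fixed linear combination of the integrals in \eqref{eq:rec} with index $l<j$. By induction, the coefficient of the $l$th integral has modulus at most $3^{j-l}$. The same holds for $\beta_L$ with $j=L+1$. Thus
\begin{equation}
\label{eq:fixed}
\bu=\mathcal C\int\Gamma(\bu[x],z)\otimes v(x)\,d\nu,\qquad
\|\mathcal C\|\le\sum_{k\ge1}(3/A)^k=:\varepsilon,
\end{equation}
for a fixed scalar matrix $\mathcal C$. We can make $\varepsilon$ as small as we wish by increasing $A$.

Suppose $\|\operatorname{Im}t\|<1/2$. The $j$th denominator then has real part at least $s_j=\frac12+\sum_{l\le j}|t_l|^2$. Since $\sum_j|t_j|^2/s_j^2\le\sum_j(1/s_{j-1}-1/s_j)\le2$, the map $\Gamma$ is holomorphic on this region and $\|\Gamma\|\le2$ there. On the convex set $\mathcal T=\{\|\operatorname{Im}t\|\le1/4\}$, Cauchy's estimates bound its derivative by $8$. They bound its first-order Taylor remainder by $32$ times the squared norm of the increment.

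Call a measure $\nu$ on the support of $Q$ \emph{good} if
\begin{enumerate}
\item[(i)] $\int v\otimes v\,d|\nu|\preceq4I$, and
\item[(ii)] at every $x$ in the support of $Q$, the recursion is well defined and $\|\operatorname{Im}\bu(\nu)[x]\|\le1/8$.
\end{enumerate}
By duality, (i) implies $\|\int F\otimes v\,d\nu\|\le2\|F\|_{L_2(|\nu|)}$ for vector-valued $F$.

\emph{Step 2: changing one observation.}
Let $\nu$ be good. Put $\eta=(w\delta_o-tQ)/m$, where $o$ is in the support of $Q$ and the complex scalars satisfy $|w|\le3$ and $|t|\le\mu^{-1/2}$. Write $\bd=\bu(\nu+\eta)-\bu(\nu)$. If the new solution exists and takes values in $\mathcal T$, then \eqref{eq:fixed} gives $\|\bd\|\le32\varepsilon\|\bd\|+8\varepsilon/(m\sqrt\mu)$. For $\varepsilon\le1/64$, it follows that
\begin{equation}
\label{eq:jump}
\|\bd\|\le b:=\frac{16\varepsilon}{m\sqrt\mu},\qquad\|\bd[x]\|\le\frac{16\varepsilon}{m\mu}\le\frac1{16}.
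\end{equation}
The proviso always holds. To see this, consider the set of $s\in[0,1]$ for which it holds at $\nu+s\eta$. This set contains zero. It is closed because the denominators have real part at least $1/2$ on $\mathcal T$, and it is open by \eqref{eq:jump}. Therefore $\bd$ is holomorphic in $(w,t)$ on the stated polydisc.

\emph{Step 3: the mean of an increment.}
Now take $t=1$, draw $o\sim Q$, and draw $w$ as in \eqref{eq:w}. For a real unit vector $\ba\in\cH^{L+1}$, write $\varphi_o(w,t)=\ip{\ba}{\bd}$. The function $\varphi(t)=\varphi_o(0,t)$ does not depend on $o$, and $\varphi(0)=0$. Expanding in $w$ and using \eqref{eq:w},
\[
\E\ip{\ba}{\bd}=\varphi(1)+\E\,\partial_w\varphi_o(0,1)=\varphi(1)-\varphi'(1).
\]
The second equality is the chain rule, since $\E\delta_o=Q$. The $k$th Taylor coefficient of $\varphi$ has modulus at most $b\mu^{k/2}$, and the linear term cancels. Hence
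\begin{equation}
\label{eq:drift}
|\E\ip{\ba}{\bd}|\le4b\mu=64\varepsilon\sqrt\mu/m .
\end{equation}

\emph{Step 4: the variance of an increment.}
Let $V$ be the supremum of $\E|\ip{\ba}{\bd}|^2$ over real unit vectors. It is finite by \eqref{eq:jump}, and $\E\|\bd[x]\|^2\le(L+1)V/\mu$ for each fixed $x$.

Let $\mathcal J$ be the derivative in $\bu$ of the right side of \eqref{eq:fixed}, evaluated at $\bu(\nu)$. Then $\|\mathcal J\|\le1/2$. Put $\ba'=\mathcal C^{\top}(I-\mathcal J^{\top})^{-1}\ba$. This vector does not depend on $(o,w)$, and $\|\ba'\|\le2\varepsilon$. Taylor expansion of \eqref{eq:fixed} gives
\[
|\ip{\ba}{\bd}|\le32\int\|\ba'[x]\|\,\|\bd[x]\|^2\,d|\nu|+2\int\|\ba'[x]\|\,d|\eta| .
\]
The second term has mean square at most $(12\varepsilon/m)^2$, by \eqref{eq:v}. For the first, use Cauchy--Schwarz and $\int\|\bd[x]\|^2d|\nu|\le4b^2$. Its mean square is at most
\[
Cb^2\int\|\ba'[x]\|^2\,\E\|\bd[x]\|^2\,d|\nu|\le C\,\frac{L+1}{(m\mu)^2}\,V\le V/4
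\]
for large $n$. Taking the supremum over $\ba$ and rearranging gives
\begin{equation}
\label{eq:var}
V\le C\varepsilon^2/m^2 .
\end{equation}

\emph{Step 5: replacing the population by the sample.}
Let $\nu_k=m^{-1}\sum_{i\le k}w_i\delta_{O_i}+(1-k/m)Q$. The measure $\nu_0=Q$ is good. Stop at the first $k$ for which $\nu_k$ is not good, or at $m$. By Step 2, the solution is still well defined at the stopping time.

Freedman's inequality \cite{Freedman} applies to a real martingale starting at zero, with increments bounded by $b'$ and total conditional variance at most $s^2$. Its maximum modulus exceeds $x$ with probability at most $2\exp\{-x^2/(2s^2+2b'x/3)\}$. Apply it with $x=\sqrt\mu/64$ to the real and imaginary parts of the centered increments. For small enough $\varepsilon$, bounds \eqref{eq:jump}--\eqref{eq:var} show that, for each fixed real $\ba$,
\begin{equation}
\label{eq:mart}
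|\ip{\ba}{\bu(\nu_k)-\bu(Q)}|\le\sqrt\mu\,\|\ba\|/16
\end{equation}
up to and including the stopping time, except with probability $4e^{-m\mu}=4n^{-40}$.

Take a $\frac12$-net of the unit sphere of $\R^{L+1}$ with at most $5^{L+1}\le n$ points. Apply \eqref{eq:mart} to $e\otimes v(x)$ for each net point $e$ and each of the at most $n^3$ feature values $x$. Since $\bu(Q)$ is real, condition (ii) holds at the stopping time. Under \eqref{eq:fold2}, condition (i) holds for all $k$. So the process reaches $k=m$. A final application of \eqref{eq:mart}, to $\ba=(0,\dots,0,a)$, proves the lemma.
\end{proof}

\subsection{Completing the proof}

Let $Q_m$ be the empirical law of the third fold, and put $a=Q_m[S_gv]$. This vector is independent of the second fold and the weights, given $Q$ and the first fold. By \eqref{eq:v}, its conditional second moment is at most $1+1/(m\mu)$. Now
\[
Q_m\big[S_g\tilde\beta[X]\big]-Q[S_gf_P]
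=\ip{a}{\tilde\beta-\bar\beta}+(Q_m-Q)\big[S_g\bar\beta[X]\big]+Q\big[S_g\{\bar\beta[X]-f_P\}\big].
\]
By Lemmas~\ref{lem:real} and~\ref{lem:complex} and $\tau_{L+1}\le An^{1/4}$, the three terms are $O_P(n^{-1/4}\sqrt{\log n})$, $O_P(L/\sqrt n)$ and $O_P(\Delta)$. Both $(Q-P)[S_gf_P]$ and $(Q_m-P)[S_g]$ are $O_P(n^{-1/2})$. Take real parts, divide by the stratum frequencies, and subtract. Since $P[S_g]\ge p_*$, this proves Theorem~\ref{thm:upper}.\qed

\section{Lower Bound for Probabilistic Metrics}
\label{app:rate}

Both lower bounds use the following standard reduction. For $\xi=\pm1$, suppose a random law $P$ lies in $\cP$ and satisfies $\xi(\Psi(P)-\Psi_0)>\epsilon$ with probability $1-o(1)$, where $\Psi_0$ is deterministic. Suppose also that the two marginal laws of the data have total variation distance $o(1)$. Then $\Err(\Psi,\cP)\ge\epsilon$ for large $n$. Otherwise the sign of $\hat\Psi-\Psi_0$ would recover $\xi$ with error probability at most $\alpha+o(1)<1/2$.

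From now on, $q=\lceil3\log n\rceil$ and $W=2G-1$. Other notation from Appendix~\ref{app:upper} is not carried over.

\subsection{A sign that repeated observations do not reveal}

\begin{lemma}
\label{lem:hide}
For large $n$ there is a random pair $(\theta,\varsigma)\in(0,\infty)\times\{\pm1\}$ with $\E[\varsigma\theta]\ge c/q$ and $\E\theta^2\le C/q^2$, with the following property. If $N$ is Poisson with mean $\theta$ given the pair, then
\[
\sum_{k\ge2}\big|\E[\varsigma\ind\{N=k\}]\big|\le C3^{-q}.
\]
\end{lemma}

\begin{proof}
The rational function
\[
H(t)=\Big(\frac{t}{t+12/q}\Big)^q\frac{t^2}{(1+t)^6}
\]
is the Laplace transform of a real function $b$ supported on $[0,\infty)$. At $t=\mathrm i\omega$, the first factor has modulus at most $1$ and derivative of modulus at most $12/\omega^2$. Hence $|H(\mathrm i\omega)|+|H'(\mathrm i\omega)|\le C(1+\omega^2)^{-2}$.

Fourier inversion shows that $b\in C^2(\R)$ and $|b''|\le C$, so $|b(y)|\le Cy^2$. Plancherel's theorem gives $\int(1+y^2)b^2\le C$. Therefore $\int|b(y)|y^{-j}dy\le C$ for $j=0,1,2$. Also
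\[
\int_0^\infty\frac{b(y)}y\,dy=\int_0^\infty H(t)\,dt\ge e^{-12}\int_1^\infty\frac{t^2}{(1+t)^6}\,dt>0 .
\]
By Cauchy--Schwarz, $c_b=\int|b(y)|y^{-2}dy$ is bounded below as well.

Let $y$ have density $|b(y)|/(c_by^2)$. Put $\theta=y/q$ and $\varsigma=\operatorname{sign}b(y)$. The two moment bounds follow. For $k\ge2$,
\[
\E[\varsigma\ind\{N=k\}]=\frac{[z^{k-2}]\,H((1-z)/q)}{c_b\,q^2k(k-1)},
\]
where $[z^j]$ extracts a Taylor coefficient. On $|z|\le2$ we have $|H((1-z)/q)|\le3^{-q}$. Cauchy's estimate finishes the proof.
\end{proof}

Take $J=\lceil2n/\E\theta\rceil\asymp n\log n$ independent copies $(\theta_j,\varsigma_j)$. Our populations have $J$ distinct feature values, called \emph{atoms}, with probabilities $p_j=\theta_j/\sum_l\theta_l$. Put $\kappa=\E[\varsigma\theta]/\E\theta$, which is bounded below by a positive constant. We use three consequences.
\begin{enumerate}
\item[(a)] Let $\chi_j$ be uniformly bounded i.i.d.\ variables independent of the pairs. By Chebyshev's inequality, $\sum_jp_j\chi_j=\E\chi_1+o_P(1)$ and $\sum_jp_j\varsigma_j\chi_j=\kappa\E\chi_1+o_P(1)$.
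\item[(b)] We may give the observer $N_j\sim\operatorname{Poisson}(\theta_j)$ observations of atom $j$. Their total lies in $[n,4n]$ with probability $1-o(1)$. After shuffling, the first $n$ form an i.i.d.\ sample from the population.
\item[(c)] In that experiment, replacing $\varsigma_j$ by an independent fair sign whenever $N_j\ge2$ changes the law of the data by at most $CJ3^{-q}=o(1)$ in total variation.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let atom $j$ be category $j$. Draw independent fair signs $T_j$, put $a=\min\{1/2,R/\sqrt J\}$, and set
\[
\Prob(Z=z,W=w\mid X=j)=\tfrac14\big(1+azT_j+\tfrac12w\,\xi\varsigma_jT_j\big).
\]
Then $f_P(j)=aT_j$, which has norm $a\sqrt J\le R$.

By (a), each value of $(Z,W)$ has probability $1/4+o_P(1)$, and
\[
P\big[f_P(X)\ind\{Z=z,W=w\}\big]=\tfrac a4\big\{az+\tfrac12w\xi\kappa+o_P(1)\big\}.
\]
For both parity and equal opportunity, it follows that $\Psi_{\rm prob}(P)=a\{\xi\kappa/2+o_P(1)\}$.

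An atom observed once yields a uniform pair $(Z,W)$ after averaging over $T_j$. For an atom observed more than once, (c) makes $\xi\varsigma_j$ a fair sign. So, up to total variation $o(1)$, the law of the data does not depend on $\xi$. This gives $\Err\ge\kappa a/4$, as required.\qed

\section{Lower Bound for Thresholded Metrics and CMI}
\label{app:threshold}

Hiding a moment-matched distribution along a random direction is an idea from \cite{DKS}. Second-moment bounds on what can be recovered about a hidden direction appear in \cite{Banks}. Here the outcomes necessarily leak information about the regression coefficient. The chain below weakens that leak enough for moment matching to work.

Set
\[
\sigma=q^{11},\quad\delta=\sigma^{-2},\quad K=1+\lceil4\log_2\sigma\rceil,\quad
\bar m=4n,\quad B=300K^4\bar m,\quad r=\sqrt{1-q^{-2}} .
\]
Thus $K\asymp\log\log n$ and $2^{1-K}\le\delta^2$.

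\subsection{Construction}

\paragraph{Signed measures.}
Put $\chi(s)=\psi((1+s)/2)$ for parity and $\chi(s)=(1+s)\psi((1+s)/2)$ for equal opportunity. In either case, $\chi$ is not a polynomial of degree at most five on $(-1,1)$. (In the second case, boundedness of $\psi$ would force such a polynomial to be divisible by $1+s$.) So $\chi$ has a nonzero divided difference on some seven points.

Normalizing this divided difference gives a fixed signed measure $\lambda$ of total variation one. It annihilates polynomials of degree at most five, and $\int\chi\,d\lambda>0$. For the thresholded metrics we choose the points in $\{1/2\le|s|<1\}$, on which $\chi$ still agrees with no polynomial. Let $\nu_0$ be the average of $|\lambda|$ and its reflection about zero.

For $z=\pm1$, the measure $\lambda_z(ds)=\frac{1+zs}2\lambda(ds)$ annihilates polynomials of degree at most four. Markov's inequality states that $\|p'\|_\infty\le q^2\|p\|_\infty/\sigma$ on $[-\sigma,\sigma]$ for polynomials of degree at most $q$. Applying it five times and using Taylor's theorem,
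\[
\Big|\int p\,d\lambda_z\Big|\le\sup_{[-1,1]}|p^{(5)}|\le q^{-45}\sup_{[-\sigma,\sigma]}|p| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\eta_z$ on $[-\sigma,\sigma]$ such that
\begin{equation}
\label{eq:eta}
\|\eta_z\|\le q^{-45},\qquad\lambda_z+\eta_z\ \text{annihilates polynomials of degree at most }q .
\end{equation}

\paragraph{Latent variables.}
Each atom independently receives a score $h_1\in[-1,1]$, a vector $u\in\R^K$ and a mark $T\in\{\pm1\}$. Given these, its outcomes $Z$ are independent with mean $h_1$.

Let $\gamma=\frac12(1-1/K)^{K-1}\in[1/(2e),1/2]$. Let $\Pi$ be the law of
\[
u^0=(-h_2^0,\ h_2^0-h_3^0,\ \dots,\ h_{K-1}^0-h_K^0,\ h_K^0),
\]
where the $h_k^0$ are independent and uniform on $[1-K,K-1]$. For a signed measure $\eta$ on $\R$, write $\Pi*\eta$ for the measure obtained by adding $s\sim\eta$ to the last coordinate of $u^0$. There are three types of atom, with probabilities proportional to $1$, $\gamma\|\eta_{+1}\|$ and $\gamma\|\eta_{-1}\|$.
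\begin{itemize}
\item A \emph{regular} atom has independent $h_1\sim\nu_0$ and $h_2,\dots,h_K$ uniform on $[-K,K]$. Put $h_{K+1}=0$ and $u_k=h_k-h_{k+1}$, so that $\sum_ku_k=h_1$. Draw $T$ with conditional mean
\[
\frac12\,\frac{d\lambda}{d\nu_0}(h_1)\prod_{k=2}^K\ind\{|h_k-h_1|\le K-1\}.
\]
\item An \emph{exceptional} atom of type $z$ has $h_1=z$. Draw $s\sim|\eta_z|/\|\eta_z\|$ and add it to the last coordinate of an independent $u^0\sim\Pi$ to obtain $u$. Then $\sum_ku_k=s$. Let $T$ be the sign of $\eta_z$ at $s$.
\end{itemize}
An atom is exceptional with probability at most $q^{-45}$. Every atom has $|u_k|\le2K$ for $k<K$, and $|u_K|\le2\sigma$.

For a regular atom, the substitution $h_k=h_1+h_k^0$ for $2\le k\le K$ shows that
\begin{equation}
\label{eq:regular}
\E[T\ind\{Z=z,\ u\in\cdot\,\}\mid\text{regular}]=\gamma\,\Pi*\lambda_z .
\end{equation}
Including the exceptional atoms gives
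\begin{equation}
\label{eq:all}
\Lambda_z:=\E[T\ind\{Z=z,\ u\in\cdot\,\}]=\gamma'\,\Pi*(\lambda_z+\eta_z)
\end{equation}
for some $0<\gamma'\le\gamma$.

\paragraph{Features and groups.}
Draw hidden directions $e_1,\dots,e_K$ independently and uniformly from the unit sphere of $\R^B$. They are shared by all atoms. Given the directions and latent variables, atom $j$ receives independent Gaussian vectors $\zeta_{j1},\dots,\zeta_{jK}\in\R^B$. The vector $\zeta_{jk}$ is standard normal orthogonally to $e_k$. Its independent component along $e_k$ is $N(ru_{jk},q^{-2})$. We call $(\zeta_{jk})_j$ the $k$th \emph{layer}.

With $\mathbf b_j$ the $j$th basis vector of $\R^J$, the feature and group of atom $j$ are
\[
x_j=\Big(\frac{(\zeta_{j1},\dots,\zeta_{jK})}{\sqrt{4KB}},\ \frac{\mathbf b_j}{\sqrt2}\Big),\qquad W_j=\xi\varsigma_jT_j .
\]
The probabilities $p_j$ and signs $\varsigma_j$ are those of Appendix~\ref{app:rate}, drawn independently of everything above. By chi-squared concentration, all the $x_j$ lie in the unit ball with probability $1-o(1)$. On the complementary event we project them onto it, which does not affect the argument.

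\paragraph{The norm and the disparity.}
The vector
\[
f=\Big(\frac{\sqrt{4KB}}r\,(e_1,\dots,e_K),\ \sqrt2\,\Big(h_{j1}-\frac1r\sum_k\ip{\zeta_{jk}}{e_k}\Big)_{j\le J}\Big)
\]
satisfies $\ip{f}{x_j}=h_{j1}=f_P(x_j)$ for every $j$. Its first block has squared norm $4K^2B/r^2=O(nK^6)$. Its second block has expected squared norm at most $CJ(\sigma^2q^{-45}+Kq^{-2})=o(n)$. Hence $\|f\|^2=O(n(\log\log n)^6)$ with probability $1-o(1)$.

We have $\E h_1=o(1)$, and \eqref{eq:all} gives $\E[T(1+zh_1)]=0$. By (a), each value of $(Z,W)$ therefore has probability $1/4+o_P(1)$. So $P\in\cP(R)$ with probability $1-o(1)$. In the thresholded case $|h_1|\ge1/2$, so $P\in\cP_{\rm gap}(R)$ on the same event. Using (a) again,
\begin{equation}
\label{eq:sep}
\Psi_\psi(P)=2\xi\kappa\,\E[T\chi(h_1)]+o_P(1)=2\xi\kappa\gamma\int\chi\,d\lambda+o_P(1).
\end{equation}
The two hypotheses are thus separated by a constant.

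\subsection{Reduction to predicting one mark}

Use (b) and (c), and condition on counts for which at most $\bar m$ atoms are observed. Call an atom a \emph{singleton} if it is observed once. The group of each repeated atom is now an independent fair sign. The data can therefore be generated, without knowledge of $\xi$, from
\begin{itemize}
\item the vectors $\zeta_j=(\zeta_{j1},\dots,\zeta_{jK})$ of all observed atoms;
\item the score $h_{j1}$ of each repeated atom;
\item the pair $(Z_j,\xi T_j)$ of each singleton.
\end{itemize}
It suffices to show that the singleton marks can be replaced by independent fair signs at total variation cost $o(1)$.

Fix a singleton $i$. Let $\cF$ contain the listed information for all other observed atoms, with $T_j$ in place of $\xi T_j$. Let it also contain their types, and all latent variables of those that are exceptional. We will prove
\begin{equation}
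\label{eq:goal}
\E\big|\E[T_i\mid\cF,\zeta_i,Z_i]\big|\le n^{-3/2}.
\end{equation}
Given \eqref{eq:goal}, reveal the marks one at a time after the other listed information, and couple each to a fair sign. By Jensen's inequality, the total probability of a mismatch is at most $\bar mn^{-3/2}=o(1)$. Together with \eqref{eq:sep}, this proves Theorem~\ref{thm:threshold}.

\subsection{The last direction stays hidden}

For a $\sigma$-field $\cG$, draw two conditionally independent copies of the hidden variables from their law given $\cG$. A prime marks the second copy. We write $\Prob_\cG$ and $\E_\cG$ for probability and expectation over both copies and the data. Put $\varrho_k=\ip{e_k}{e_k'}$.

\begin{lemma}
\label{lem:overlap}
For large $n$, $\Prob_\cF(|\varrho_K|>\delta)\le e^{-\sqrt n}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the effect of one layer.}
The Mehler kernel is
\[
M_\rho(a,b)=\frac1{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho ab-\rho^2(a^2+b^2)}{2(1-\rho^2)}\Big\}.
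\]
It equals $\sum_l\rho^lH_l(a)H_l(b)$, where the $H_l$ are the orthonormal Hermite polynomials. The density of $\zeta_{jk}$ relative to the standard Gaussian is $M_r(u_{jk},\ip{\zeta}{e_k})$. Writing $\E_0$ for standard Gaussian expectation, the Hermite expansion gives
\begin{equation}
\label{eq:mehler}
\E_0\big[M_r(a,\ip{\zeta}{e_k})\,M_r(b,\ip{\zeta}{e_k'})\big]=M_{r^2\varrho_k}(a,b).
\end{equation}
Let $\bu_k$ collect $u_{jk}$ over the observed atoms other than $i$, and let $\ell$ be the likelihood ratio of their $k$th layer. Since $\|\bu_k\|^2+\|\bu_k'\|^2\ge2|\ip{\bu_k}{\bu_k'}|$,
\[
\E_0[\ell\ell']\le(1-\varrho_k^2)^{-\bar m/2}\exp\big(|\varrho_k|\,|\ip{\bu_k}{\bu_k'}|\big).
\]

Suppose $e_k$ is independent of $\cG$ and the latent variables jointly. Let $\cG^+$ add the $k$th layer to $\cG$. For an event $\mathcal A$ concerning the two copies, put $\mathcal Z=\E[\ell\mid\cG]$ and $\mathcal Z_{\mathcal A}=\E[\ind_{\mathcal A}\ell\ell'\mid\cG]\le\mathcal Z^2$, with the value of the layer held fixed. Bayes' rule gives
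\[
\Prob_{\cG^+}(\mathcal A)=\E\,\E_0[\mathcal Z_{\mathcal A}/\mathcal Z]\le\E\,\E_0\sqrt{\mathcal Z_{\mathcal A}}\le(\E\,\E_0\mathcal Z_{\mathcal A})^{1/2}.
\]
Under $\Prob_\cG$, the overlap $\varrho_k$ is independent of the latent variables, with density at most $\sqrt B(1-\varrho^2)^{(B-3)/2}$. Also $(B-3-\bar m)/2\ge B/4$ and $|\varrho y|\le B\varrho^2/8+2y^2/B$. Hence, for $t\ge0$ and any event $\mathcal A_0$ concerning the latent variables,
\begin{equation}
\label{eq:layer}
\Prob_{\cG^+}(\mathcal A_0,\ |\varrho_k|\ge t)^2\le2\sqrt B\,e^{-Bt^2/8}\;\E_\cG\big[\ind_{\mathcal A_0}\,e^{2\ip{\bu_k}{\bu_k'}^2/B}\big].
\end{equation}

\emph{Step 2: decay along the chain.}
Let $\cG_0$ contain the information in $\cF$ except for the layers and the marks of regular singletons. Let $\cG_k$ add the first $k$ layers. By Chernoff's bound, at most $\bar mq^{-44}/4$ observed atoms are exceptional, except with probability $\exp(-cnq^{-44})$. Condition on a value of $\cG_0$ for which this holds. The exceptional atoms then contribute at most $\delta\bar m$ to each $\ip{\bu_k}{\bu_k'}$.

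Let $\bh_k$ collect $h_{jk}$ over the regular atoms under consideration. Put
\[
R_k=\ip{\bh_k}{\bh_k'},\qquad a_k=\log\E_{\cG_{k-1}}e^{6R_k^2/B},\qquad\epsilon=\delta^2\bar m^2/B .
\]
Then $a_1\le6\bar m^2/B$, and $\epsilon/\log B\to\infty$.

Let $k<K$. Given $\cG_{k-1}$ and $\bh_k$, the coordinates of $\bh_{k+1}$ are still independent and uniform, because the earlier layers do not involve them. The regular atoms contribute $R_k+V$ to $\ip{\bu_k}{\bu_k'}$, where
\[
V=R_{k+1}-\ip{\bh_k}{\bh_{k+1}'}-\ip{\bh_k'}{\bh_{k+1}} .
\]
Given $\cG_{k-1}$, $\bh_k$ and $\bh_k'$, both $V$ and $R_{k+1}$ are sums of independent centered terms. The terms are bounded by $3K^2$ and $K^2$, respectively. Hoeffding's lemma gives the conditional bounds
\[
\E e^{12V^2/B}\le(1-216K^4\bar m/B)^{-1/2}\le2,\qquad
\Prob(|R_{k+1}|>x)\le2e^{-x^2/(2K^4\bar m)} .
\]
Moreover, $2\ip{\bu_k}{\bu_k'}^2/B\le6\epsilon+6R_k^2/B+6V^2/B$. Apply \eqref{eq:layer} with $t=0$, and use Cauchy--Schwarz conditionally. This gives
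\[
\Prob_{\cG_k}(|R_{k+1}|>x)\le\exp\Big(b_k-\frac{x^2}{8K^4\bar m}\Big),\qquad
b_k=\frac{a_k}2+3\epsilon+\frac12\log(4\sqrt B).
\]
So $R_{k+1}^2/(8K^4\bar m)$ is stochastically dominated by $b_k$ plus a standard exponential variable. Since $6/B=0.16/(8K^4\bar m)$, we obtain $a_{k+1}\le b_k+1\le a_k/2+4\epsilon$ for large $n$. Therefore
\begin{equation}
\label{eq:aK}
a_K\le2^{1-K}a_1+8\epsilon\le14\epsilon .
\end{equation}

\emph{Step 3: adding the other marks.}
Let $\cG'$ add the marks of regular singletons to $\cG_{K-1}$. For such an atom, write $u_{<K}=(u_1,\dots,u_{K-1})$. Because $\lambda_z$ annihilates affine functions, \eqref{eq:regular} shows that
\[
\E[T\mid Z,u_{<K}]=0,\qquad\E[Tu_K\mid Z,u_{<K}]=0 .
\]
Thus revealing $T$ changes neither the posterior of the vectors $u_{<K}$ nor the conditional mean $\bar u=\E[u_K\mid Z,u_{<K}]$. For a repeated regular atom put $\bar u=u_K$, which is determined by $h_1$ and $u_{<K}$.

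Let $\bar\bu$ collect these means. The first $K-1$ layers depend on the latent variables only through $u_{<K}$, and $u_K=h_K$ for regular atoms. Jensen's inequality therefore gives
\[
\E_{\cG'}e^{6\ip{\bar\bu}{\bar\bu'}^2/B}=\E_{\cG_{K-1}}e^{6\ip{\bar\bu}{\bar\bu'}^2/B}\le e^{a_K}.
\]
Given $\cG'$ and both copies of the vectors $u_{<K}$, the difference $R_K-\ip{\bar\bu}{\bar\bu'}$ is a sum of independent centered terms bounded by $2K^2$. The estimates in Step 2 and \eqref{eq:aK} now yield $\E_{\cG'}\exp(2\ip{\bu_K}{\bu_K'}^2/B)\le2e^{20\epsilon}$.

\emph{Step 4: the last layer.}
Adding the $K$th layer to $\cG'$ gives $\cF$. By \eqref{eq:layer},
\[
\Prob_\cF(|\varrho_K|>\delta)^2\le4\sqrt B\exp(20\epsilon-B\delta^2/8)\le e^{-2\delta^2n}.
\]
Adding the probability of the excluded values of $\cG_0$ proves the lemma.
\end{proof}

\subsection{A mark cannot be predicted}

The latent variables of atom $i$ are independent of $\cF$ and the directions. By the definition of $\Lambda_z$, the left side of \eqref{eq:goal} equals
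\[
\sum_{z=\pm1}\E\,\E_0\bigg|\E\Big[\int\prod_{k\le K}M_r(u_k,\ip{\zeta_k}{e_k})\,\Lambda_z(du)\ \Big|\ \cF\Big]\bigg| .
\]
By Cauchy--Schwarz and \eqref{eq:mehler}, this is at most $\sum_z(\E_\cF I_z)^{1/2}$, where
\[
I_z=\iint\prod_{k\le K}M_{r^2\varrho_k}(u_k,u_k')\,\Lambda_z(du)\,\Lambda_z(du').
\]
Each factor is at most $qe^{|u_ku_k'|}$. The product of the first $K-1$ factors is therefore at most $(qe^{4K^2})^K=n^{o(1)}$. In all cases, $|I_z|\le n^{o(1)}e^{4\sigma^2}$.

Suppose that $|\varrho_K|\le\delta=\sigma^{-2}$. In the representation \eqref{eq:all}, the shift $s$ enters only the last factor, as $M_{r^2\varrho_K}(u_K^0+s,u_K')$. This is an entire function of $s$, bounded by an absolute constant on the complex disc $|s|\le3\sigma$. On $[-\sigma,\sigma]$ it is within $C3^{-q}$ of its Taylor polynomial of degree $q$. By \eqref{eq:eta}, that polynomial integrates to zero against $\lambda_z+\eta_z$. So $|I_z|\le n^{o(1)}3^{-q}$ in this case.

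Lemma~\ref{lem:overlap} now gives
\[
\E_\cF I_z\le n^{o(1)}\big(3^{-q}+e^{4\sigma^2-\sqrt n}\big)\le n^{-3.2}
\]
for large $n$. This proves \eqref{eq:goal}, and with it Theorem~\ref{thm:threshold}.\qed

\subsection{Proof of Corollary~\ref{cor:cmi}}

For the positive statement, apply the recursion of Proposition~\ref{prop:learn} to each response $4\ind\{G=g,Y=y\}-1$, clipping to $[-1,3]$. Project the four estimated probabilities onto the simplex. Mutual information is uniformly continuous there, so its held-out plug-in average is uniformly consistent.

For the negative statement, use the construction above for parity, with $\psi$ the binary entropy and with $3n$ in place of $n$. The squared norm is still $O(n(\log\log n)^6)$. Keep the observations with $W=1$; with probability $1-o(1)$ there are at least $n$ of them. Since $W$ is a function of $X$, this selection does not change $D$.

For each retained observation, draw a fair bit $G'$ and put $Y'=Y+G'\bmod2$. The four conditional probabilities of $(G',Y')$ are $(1\pm f_P(x))/4$, so the new law lies in $\cP_{\rm joint}(R)$ with probability $1-o(1)$. By (a), its CMI is
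\[
\log2-\E_P[\psi(D(X))\mid W=1]=\log2-\E\chi(h_1)-\xi\kappa\gamma\int\chi\,d\lambda+o_P(1).
\]
The two hypotheses are again separated by a constant, and their data remain indistinguishable.\qed

\end{document}
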